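\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{question}[thm]{Question}
\newtheorem{Defn}[thm]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ve}{\varepsilon}
\newcommand{\Lo}{\mathrm{Lo}}
\newcommand{\Up}{\mathrm{Up}}

\title{Asymptotic Logical Uncertainty at the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized Benford test asks an algorithm to converge to $p$ on every simple set of sentences whose truth values look, to machines running in time $T$, like tosses of a coin with bias $p$. We pass the test in time $O(h(N)T(N))$, for any computable nondecreasing unbounded $h$. The error is $O(\sqrt{\log\log Q/Q})$, where $Q$ is the number of truth values that a program tailored to the set can produce in time $T(N)$. No algorithm achieves a better rate, and the runtime is optimal up to a factor of $h\log T$. The same algorithm converges on a strictly larger class of patterns and has a coherent limit. For selection rules closed under Boolean operations, we also characterize the sets of time-constructible convergence moduli that one algorithm can handle.
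\end{abstract}

\section{Introduction}

Number the sentences of set theory as $\phi_1,\phi_2,\ldots$, and consider an algorithm $M$ that must state a probability $M(N)$ for $\phi_N$ long before it can expect to find a proof or a refutation. Garrabrant, Bhaskar, Demski, Garrabrant, Koleszarik and Lloyd \cite{benford} proposed to judge such an algorithm by the \emph{generalized Benford test}. The test concerns \emph{irreducible patterns}: sets of sentences in which every subset selected in time $T$ has frequency of truth $p$, up to the error allowed by the law of the iterated logarithm. Their main theorem is that an algorithm with runtime $O(T(N)N^4\log T(N))$ converges to $p$ on every such set. The theorem gives no rate, and they ask whether an algorithm that passes the test can also have a coherent limit.

Later work moved to related problems. Garrabrant, Soares and Taylor \cite{delays} showed, in a stochastic model with unbounded delays, how to converge to any Bayes-optimal member of a countable class of forecasters. Their convergence bounds need assumptions on the delays, and they describe them as very weak. Garrabrant, Fallenstein, Demski and Soares \cite{coherence} obtained a strong form of coherence and left its combination with frequency learning open. Logical induction \cite{induction} combines the two, and has many further properties that we do not attempt. Its frequency theorems \cite[Section 4.4]{induction} assume pseudorandomness against weightings that may depend on the inductor's own prices. Irreducibility does not control such weightings, and those theorems come with neither a rate nor a runtime near $T$. Kosoy \cite{kosoy} proved a related convergence theorem for countable families of incomplete stochastic models.

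In this paper we keep the original test, whose notion of randomness does not mention the learner, and strengthen the theorem of \cite{benford} in four ways.
\begin{enumerate}
\item \emph{Runtime.} The overhead $N^4\log T(N)$ becomes an arbitrarily slowly growing computable function. Runtime $o(T/\log T)$ is impossible.
\item \emph{Rate.} On each irreducible pattern the error is $O(\sqrt{\log\log Q/Q})$, where $Q$ is the sample size available to any fixed observer who has been told the pattern. No algorithm, however slow, improves this order on all patterns.
\item \emph{Patterns.} For convergence we need no prescribed rate at which frequencies approach $p$. We need only a computable bound on how the approach depends on the selection rule. For rules closed under Boolean operations we prove a converse, which shows that such a bound cannot be dropped.
\item \emph{Coherence.} The sentences in a pattern need not be provable or refutable. This answers both closing questions of \cite{benford} affirmatively, in their original time-bounded form.
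\end{enumerate}

The method is to regard each statistical hypothesis as an enumerable theory, and to build one completion of ZFC that adopts these theories in order whenever consistency allows. Two hypotheses that hold in one completion can give conflicting advice only finitely often. The algorithm can therefore follow each of them exactly from some point on.

Several ingredients have earlier sources. The completion is Lindenbaum's construction applied to enumerable theories; a randomized form appears in \cite{coherence}, building on \cite{demski}. Comparing two patterns on their intersection is the idea behind \cite{benford}, and is related to Dawid's theorem that calibrated forecasters eventually agree \cite{dawid}. Preferring the earliest surviving hypothesis goes back to Gold \cite{gold}, and exact identification of a mean from a countable list goes back to Cover \cite{cover}; see \cite{leshem} for an effective version. The sources of the lower-bound techniques are given in Section~\ref{sec:lower}.

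\section{The Generalized Benford Test}

We assume that ZFC is consistent, and write $\N=\{1,2,\ldots\}$ and $[n]=\{1,\ldots,n\}$. The sentence $\phi_N$ is spelled by the binary digits of $N$ after the leading one, with ill-formed strings standing for a fixed tautology. An \emph{algorithm} is a multitape Turing machine that maps every $N$, given in binary, to a rational in $[0,1]$. A function $f:\N\to\N$ is \emph{time-constructible} if $f(N)$ can be computed in $O(f(N))$ steps.

Fix a time-constructible $T$ with $T(N)\geq N$. Fix a universal machine $U$ that simulates $t$ steps of any given machine in $O(t\log t)$ steps, which exists by \cite{hennie}. Theorem~\ref{main} uses neither the efficiency of $U$ nor the particular coding of sentences.

List the programs of $U$ as $W_1,W_2,\ldots$ in order of length. The lengths $|W_j|$ are positive and $j<2^{|W_j|+1}$, so
\begin{equation}\label{length}
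\log(j+1)\leq 2|W_j|.
\end{equation}
Let $\X_T$ be the list of sets
$$X_j=\{N : U(W_j,N)\text{ accepts within }T(N)\text{ steps}\}.$$

A \emph{world} is a complete consistent extension $\Theta$ of ZFC. We write $\Theta(\psi)\in\{0,1\}$ for the truth value of $\psi$ in $\Theta$. For $Y\subseteq\N$ and $1\leq m\leq|Y|$, let $r_\Theta(Y,m)$ be the mean of $\Theta(\phi_N)$ over the first $m$ elements $N$ of $Y$. An inequality involving $r_\Theta(Y,m)$ is asserted only when $m\leq |Y|$. Call $Y$ \emph{settled} if ZFC proves or refutes $\phi_N$ for each $N\in Y$. In that case the world is irrelevant and we write $r(Y,m)$.

Put
$$\rho(m)=\sqrt{\frac{\log\log(m+16)}{m}}.$$
Then $\rho$ is decreasing, $m\rho(m)$ is increasing, and $m^{-1/2}\leq\rho(m)=O(m^{-1/3})$.

\begin{Defn}[\cite{benford}]\label{irr}
An infinite settled set $S\in\X_T$ is an \emph{irreducible pattern} with probability $p$ if, for some constant $c$ and all $j$ and $m$,
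$$|r(S\cap X_j,m)-p|\leq c\,|W_j|\,\rho(m).$$
An algorithm $M$ \emph{passes the generalized Benford test} if $M(N)\to p$ along $S$ for every such $S$ and $p$.
\end{Defn}

The original definition takes $m\geq3$ and uses $\sqrt{\log\log m/m}$, which changes only the constant $c$. It also requires runtime $O(T(N)N^4\log T(N))$. We state runtimes separately.

The motivating example consists of the sentences saying that the leading digit of $3\uparrow^n3$ is $1$. In \cite{benford} these are conjectured to form an irreducible pattern with probability $\log_{10}2$.

\section{Patterns with a Tolerance}

Our algorithm works with any effective list of selection rules, together with a list of ways to estimate a probability.

\begin{Defn}
A \emph{setting} consists of a list $\X=(X_j)$ of subsets of $\N$, called \emph{selectors}, and a list $\E=(E_j)$ of functions from $\N$ to the dyadic rationals in $[0,1]$, called \emph{estimators}. Every dyadic constant in $[0,1]$ must be an estimator.

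A setting comes with a \emph{cost} $\tau$. This is a time-constructible function with $\tau(N)\geq\log_2(2N)$ such that one machine, given $j$ and $N$, decides whether $N\in X_j$ and writes $E_j(N)$ in binary within $C_j\tau(N)$ steps. The constants $C_j$ are arbitrary.
\end{Defn}

\begin{Defn}\label{pat}
A \emph{tolerance} is a computable function $\delta:\N^2\to\mathbb{Q}$ such that $\delta(j,m)\geq1/m$ and, for each $j$, $\delta(j,m)$ is nonincreasing in $m$ with limit $0$.

An infinite selector $S$ is a \emph{$\delta$-pattern} with probability $p$ in the world $\Theta$ if for every $\ve>0$ there is a $c$ such that
\begin{equation}\label{pateq}
|r_\Theta(S\cap X_j,m)-p|\leq\ve+c\,\delta(j,m)\qquad\text{for all }j,m.
\end{equation}
The pattern is \emph{strict} if \eqref{pateq} holds with $\ve=0$ for some $c$.
\end{Defn}

Every irreducible pattern is, in every world, a strict pattern for the selectors $\X_T$ and the tolerance
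$$\delta_0(j,m)=|W_j|/\lfloor m^{1/3}\rfloor.$$
In a general pattern, $c$ may depend on $\ve$ in any way. Corollary~\ref{more} shows that this gives a strictly larger class, even among settled sets.

For computable $g:\N\to\N$, let $\delta_g(j,m)=g(j)/m$. Being a $\delta_g$-pattern means that the $j$th selector reaches accuracy $\ve$ after $O_\ve(g(j))$ samples, so we call $g$ a \emph{modulus}. These tolerances account for all patterns.

\begin{prop}\label{moduli}
For each tolerance $\delta$ there is a computable $g$ such that every $\delta$-pattern is a $\delta_g$-pattern with the same probability.
\end{prop}
\begin{proof}
Let $g(j)$ be the least $m$ with $\delta(j,m)\leq1/j$. Fix $\ve>0$ and take $c$ from \eqref{pateq}. If $j\geq c/\ve$, then $c\delta(j,m)\leq\ve$ for $m\geq g(j)$. For the finitely many other $j$, the same holds for all $m$ beyond some $m_0\geq1$. The left side of \eqref{pateq} is thus at most $2\ve$ when $m\geq m_0g(j)$. For smaller $m$ it is at most $1\leq m_0\delta_g(j,m)$.
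\end{proof}

To state a rate, we need a measure of how much evidence is available at input $N$.

\begin{Defn}
An \emph{observer} of an infinite settled set $S$ is a program $V$ such that $U(V)$ prints the truth values of the sentences $\phi_N$, $N\in S$, in increasing order of $N$. We write $Q_V(N)$ for the number of values printed within $T(N)$ steps.
\end{Defn}

Proof search gives an observer for each infinite settled selector. An observer may also use methods special to $S$, and it need not justify its answers.

The \emph{standard setting} has the selectors $\X_T$ and the following estimators.
\begin{enumerate}
\item[(E1)] The dyadic constants in $[0,1]$.
\item[(E2)] For each program $W$ and $a\in\N$, the output of $U(W,N)$ if this is a dyadic number in $[0,1]$ written within $aT(N)$ steps, and $0$ otherwise.
\item[(E3)] For each program $V$ and $a\in\N$, the two endpoints of the following interval. Run $U(V)$ for $T(N)$ steps. If no bit is printed, take $[0,1]$. Otherwise let $q$ be the largest power of two not exceeding the number of bits printed, let $f$ be the mean of the first $q$ bits, and take
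$$[f-aw(q),\,f+aw(q)]\cap[0,1].$$
Here $w(q)$ is a dyadic number in $[\rho(q),2\rho(q)]$, computed in time polynomial in the length of $q$.
\end{enumerate}
Since $U$ is one fixed machine and $q\leq T(N)$, the standard setting has cost $T$.

\section{A Learning Algorithm}

Fix a setting with cost $\tau$, a tolerance $\delta$, and a computable nondecreasing unbounded function $h:\N\to\N$.

A \emph{hypothesis} is either a single sentence or one of the following \emph{bounds}, where $i,e,c\in\N$:
\begin{align*}
\Lo(i,e,c):&\quad r_\Theta(X_i\cap X_j,m)\geq E_e(N)-c\,\delta(j,m)\quad\text{for all }j,m,N,\\
\Up(i,e,c):&\quad r_\Theta(X_i\cap X_j,m)\leq E_e(N)+c\,\delta(j,m)\quad\text{for all }j,m,N.
\end{align*}
Each hypothesis is a condition on a world $\Theta$. Once the first $m$ elements of $X_i\cap X_j$ have been found, each corresponding inequality can be written as an explicit Boolean combination of $m$ sentences. So we may list the hypotheses as $H_1,H_2,\ldots$ and enumerate, uniformly in $n$, a set $\Gamma_n$ of sentences such that $H_n$ holds in $\Theta$ exactly when $\Gamma_n\subseteq\Theta$.

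Define $B\subseteq\N$ by recursion: put $n$ in $B$ if and only if
\begin{equation}\label{lind}
\mathrm{ZFC}\ \cup\ \Gamma_n\ \cup\bigcup_{l\in B,\ l<n}\Gamma_l
\end{equation}
is consistent. From now on, $\Theta$ denotes the deductive closure of $\mathrm{ZFC}\cup\bigcup_{n\in B}\Gamma_n$.

\begin{lem}\label{world}
The theory $\Theta$ is a world, and $n\in B$ if and only if $H_n$ holds in $\Theta$. There is a computable sequence of finite sets $B_t\subseteq[t]$ such that, for each $n$, we have $B_t\cap[n]=B\cap[n]$ for all large $t$.
\end{lem}
\begin{proof}
Compactness gives consistency. Each sentence occurs as a hypothesis, and is either adopted or refuted by what was adopted before it. So $\Theta$ is complete. If $n\in B$, then $\Gamma_n\subseteq\Theta$. Conversely, if $\Gamma_n\subseteq\Theta$, then \eqref{lind} is contained in $\Theta$ and is consistent, so $n\in B$.

For a finite $F\subseteq\N$, there is a search, uniform in $F$, that halts exactly when $\mathrm{ZFC}\cup\bigcup_{l\in F}\Gamma_l$ is inconsistent. Define $B_t$ by the same recursion as $B$, for $n\leq t$, but treat a theory as consistent if its search has not halted in $t$ steps. There are finitely many $F\subseteq[n]$. For large $t$ the truncated test is correct for all of them, and then $B_t\cap[n]=B\cap[n]$.
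\end{proof}

Algorithm~\ref{alg} keeps an interval $[\alpha,\beta]$ of acceptable answers. Each bound that currently appears to hold may narrow the interval, provided that it does not make it empty.

\begin{algorithm}[ht]
\caption{$A(N)$}\label{alg}
\begin{algorithmic}[1]
\State Compute $(B_1,h(1)),(B_2,h(2)),\ldots$ for $\lfloor\log_2N\rfloor$ steps in total.
\State Let $(B',h')$ be the last pair completed, or $(\emptyset,1)$ if there is none.
\State $\alpha\gets0$, $\beta\gets1$
\For{$n\in B'$ in increasing order, stopping after $h'\tau(N)$ steps in total,}
  \If{$H_n=\Lo(i,e,c)$ and $N\in X_i$ and $E_e(N)\leq\beta$}
     \State $\alpha\gets\max(\alpha,E_e(N))$
  \EndIf
  \If{$H_n=\Up(i,e,c)$ and $N\in X_i$ and $E_e(N)\geq\alpha$}
     \State $\beta\gets\min(\beta,E_e(N))$
  \EndIf
\EndFor
\State \Return $\alpha$
\end{algorithmic}
\end{algorithm}

An iteration that is interrupted by the clock is discarded.

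\begin{prop}\label{time}
The runtime of $A$ is $O(h(N)\tau(N))$. For each $n$ and all large $N$, we have $B'\cap[n]=B\cap[n]$, and the loop completes the iterations for all of these indices.
\end{prop}
\begin{proof}
The first two lines take $O(\log(2N))$ steps. The last index $t$ that they complete is at most $N$ and tends to infinity with $N$. Hence $h'\leq h(N)$ and $h'\to\infty$. We compute $\tau(N)$ in $O(\tau(N))$ steps, and clock the loop with two nested binary counters at constant amortized cost per step. This gives the runtime.

Lemma~\ref{world} gives $B'\cap[n]=B\cap[n]$ for large $N$. The iterations for these indices evaluate a fixed finite collection of selectors and estimators, and compare binary fractions of length $O_n(\tau(N))$. They take $O_n(\tau(N))$ steps, which is eventually less than $h'\tau(N)$.
\end{proof}

\section{Passing the Test at the Optimal Rate}

The main theorem rests on two lemmas. The first says that true bounds rarely conflict, and the second that $A$ obeys them.

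\begin{lem}\label{compatible}
If $\Lo(i,e,c)$ and $\Up(i',e',c')$ both hold in $\Theta$, then only finitely many $N\in X_i\cap X_{i'}$ satisfy $E_e(N)>E_{e'}(N)$.
\end{lem}
\begin{proof}
We may assume that $Y=X_i\cap X_{i'}$ is infinite. Apply the first bound with $j=i'$ and the second with $j=i$. For all $N$ and $m$,
$$E_e(N)-c\,\delta(i',m)\leq r_\Theta(Y,m)\leq E_{e'}(N)+c'\delta(i,m).$$
Letting $m\to\infty$ with $N$ fixed gives $E_e(N)\leq E_{e'}(N)$.
\end{proof}

\begin{lem}\label{obey}
If $\Lo(i,e,c)$ holds in $\Theta$, then $A(N)\geq E_e(N)$ for all large $N\in X_i$. If $\Up(i,e,c)$ holds in $\Theta$, then $A(N)\leq E_e(N)$ for all large $N\in X_i$.
\end{lem}
\begin{proof}
Let the bound be $H_n$. By Lemma~\ref{world}, $n\in B$, and all hypotheses with indices in $B\cap[n]$ hold in $\Theta$. Take $N\in X_i$ large enough for Proposition~\ref{time}, and larger than all exceptions in Lemma~\ref{compatible} for pairs of these hypotheses.

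Consider the bounds with indices in $B\cap[n]$ whose selectors contain $N$. Their estimators take values in $[0,1]$ at $N$, and every lower value is at most every upper value. So none of these bounds fails the comparison with $\alpha$ or $\beta$. After iteration $n$ we therefore have $\alpha\geq E_e(N)$ in the first case and $\beta\leq E_e(N)$ in the second. Later iterations replace $[\alpha,\beta]$ by nonempty subintervals, and the output lies in the last of them.
\end{proof}

\begin{thm}\label{main}
Fix a setting with cost $\tau$, a tolerance $\delta$, and a computable nondecreasing unbounded $h:\N\to\N$. There are a world $\Theta$ and an algorithm $A$ with runtime $O(h(N)\tau(N))$ such that the following hold for every $\delta$-pattern $S$ with probability $p$ in $\Theta$.
\begin{enumerate}
\item[(a)] $A(N)\to p$ along $S$.
\item[(b)] If $S$ is strict, and $E^-,E^+$ are estimators with $E^-(N)\leq p\leq E^+(N)$ for all $N$, then
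$$E^-(N)\leq A(N)\leq E^+(N)\qquad\text{for all large }N\in S.$$
\end{enumerate}
In particular, these conclusions apply to every settled $\delta$-pattern.
\end{thm}
\begin{proof}
Take $A$ and $\Theta$ as above, and write $S=X_i$. The runtime is given by Proposition~\ref{time}.

For (a), let $a$ be dyadic with $0\leq a<p$, and let $E_e$ be the constant $a$. By \eqref{pateq} with $\ve=p-a$, the bound $\Lo(i,e,c)$ holds for some integer $c$. Lemma~\ref{obey} gives $A(N)\geq a$ for all large $N\in S$. Hence $\liminf A(N)\geq p$ along $S$, which is also trivially true when $p=0$. Upper bounds give $\limsup A(N)\leq p$ in the same way.

For (b), take an integer $c$ for which \eqref{pateq} holds with $\ve=0$. If $E^-=E_e$ and $E^+=E_{e'}$, then $\Lo(i,e,c)$ and $\Up(i,e',c)$ hold in $\Theta$. Apply Lemma~\ref{obey}.
\end{proof}

\begin{cor}\label{rate}
In the standard setting with tolerance $\delta_0$, the algorithm $A$ passes the generalized Benford test in time $O(h(N)T(N))$. For every irreducible pattern $S$ with probability $p$, and every observer $V$ of $S$,
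$$|A(N)-p|=O\left(\sqrt{\frac{\log\log Q_V(N)}{Q_V(N)}}\right)\qquad\text{as }N\to\infty\text{ in }S.$$
If $p$ is dyadic, then $A(N)=p$ for all large $N\in S$. If $p$ can be computed to within $2^{-d}$ in time polynomial in $d$, then $|A(N)-p|\leq2^{-N^\gamma}$ for some $\gamma>0$ and all large $N\in S$.
\end{cor}
\begin{proof}
The set $S=X_i$ is a strict $\delta_0$-pattern, so both parts of Theorem~\ref{main} apply. Definition~\ref{irr} with $j=i$ gives an integer $a$ such that $|r(S,q)-p|\leq a\rho(q)$ for all $q$. The interval (E3) for $V$ and $a$ therefore always contains $p$, and so it eventually contains $A(N)$. Its length is at most $4a\rho(q)$. Since $Q_V(N)/2<q\leq Q_V(N)$, this is at most $4\sqrt2\,a\rho(Q_V(N))$.

For dyadic $p$, take $E^-=E^+=p$. For the last claim, if $\gamma>0$ is a small enough rational, then $U$ can compute in $O(N)$ steps a dyadic subinterval of $[0,1]$ that contains $p$ and has length at most $2^{-N^\gamma}$. Its endpoints are estimators of type (E2).
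\end{proof}

The last claim covers $p=\log_{10}2$. The implied constant and the point from which these estimates hold depend on the pattern and the observer, and we give no bound on that point.

\section{Limits of the Test}\label{sec:lower}

We now prove lower bounds for the runtime, the rate and the class of patterns. They concern actual sentences of ZFC, whose text the algorithm may inspect, and they use no complexity assumptions.

Call a set \emph{easy} if it can be decided in time polynomial in the length of $N$. By the efficiency of $U$, every set decidable in time $o(T/\log T)$ has a cofinite subset in $\X_T$. This includes every easy set. Deleting $b$ elements from $S$ changes each frequency $r_\Theta(S\cap X_j,m)$ by at most $b/m$, so the inequalities in Definitions~\ref{irr} and~\ref{pat} survive with a larger $c$.

A \emph{strategy} is a deterministic machine that plays rounds $n=1,2,\ldots$. In round $n$ it reads a number $s_n$ and answers with a bit $y_n$. It must finish each round whatever numbers it is given. The next lemma turns a strategy into a sequence of sentences. It combines a diagonal argument in the style of Putnam \cite{putnam} with the looking-back technique of Ladner \cite{ladner}.

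\begin{lem}\label{realize}
From a strategy one can compute a program for a sequence $s_1<s_2<\cdots$ such that, when the strategy reads this sequence, the following hold.
\begin{enumerate}
\item[(i)] ZFC proves $\phi_{s_n}$ if $y_n=1$, and refutes it if $y_n=0$.
\item[(ii)] The set $S=\{s_n:n\in\N\}$ is easy. The full record of the first $n-1$ rounds can be computed from $s_n$ in time polynomial in $\log s_n$.
\item[(iii)] Each cofinite subset of $S$ has an observer $V$ with $Q_V(s_n)\geq n-O(1)$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\sigma(\pi,t)$ be the index of the sentence ``program $\pi$ halts on input $t$ with output $1$,'' written with $t$ in unary. For fixed $\pi$, this number is strictly increasing in $t$, is at least $2^t$, and is computable in time polynomial in $t$.

For each $\pi$, run the following process, starting with $t_1=1$. In round $n$, compute $s_n=\sigma(\pi,t_n)$ and let the strategy play on it. Obtain $t_{n+1}$ by adding to $t_n$ the number of steps just used. Every round ends, whatever $\pi$ is. Let $f(\pi)$ be a program that, on input $t$, runs this process and outputs $y_n$ for the least $n$ with $t_n\geq t$. Kleene's recursion theorem gives, effectively in the strategy, a program $\pi$ that computes the same function as $f(\pi)$. We use the sequence belonging to this $\pi$.

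On input $t_n$, the program $\pi$ halts with output $y_n$. ZFC verifies this computation, which gives (i). For (ii), given $N$, look for a $t\leq\log_2N$ with $N=\sigma(\pi,t)$. If there is one, replay $t-1$ counted steps of the process. We have $N\in S$ exactly when a new round is then about to begin, and the replay supplies the record. For (iii), run the process and print the bits, omitting the finitely many deleted ones. The first $n-1$ rounds take $U$ time polynomial in $t_n$, which is eventually less than $2^{t_n}\leq T(s_n)$.
\end{proof}

\begin{prop}\label{timelower}
No algorithm with runtime $o(T(N)/\log T(N))$ passes the generalized Benford test.
\end{prop}
\begin{proof}
Given such an algorithm $M$, apply Lemma~\ref{realize} to the strategy that answers $y_n=1$ exactly when $M(s_n)<1/2$. For some bit $b$, the set $\{s_n:y_n=b\}$ is infinite. It is decidable in time $o(T/\log T)$, so it has a cofinite subset in $\X_T$. That subset is an irreducible pattern with probability $b$, and $|M(N)-b|\geq1/2$ throughout it.
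\end{proof}

For the other bounds we need strategies whose answers look random. We use Ville's method of choosing bits that keep a martingale bounded \cite{ville}, with a mixture over stakes of the kind used for iterated-logarithm bounds \cite{robbins}.

\begin{lem}\label{balance}
There are a constant $C$ and a computable rule with the following property. In round $n$, the rule receives a rational $p_n\in[0,1]$ and a program deciding a set $J_n\subseteq\N$, and returns a bit $y_n$. Whenever $I$ consists of the first $m$ rounds $n$ with $j\in J_n$,
$$\Big|\sum_{n\in I}(y_n-p_n)\Big|\leq C\log(j+1)\,m\rho(m).$$
\end{lem}
\begin{proof}
For $j,u\in\N$, put
$$K^\pm_{j,u}(n)=\prod_{l\leq n,\ j\in J_l}\big(1\pm2^{-u}(y_l-p_l)\big),
\qquad
K(n)=\sum_{j,u}\frac{K^+_{j,u}(n)+K^-_{j,u}(n)}{2j(j+1)u(u+1)}.$$
Then $K(0)=1$. Each product lies in $[0,(3/2)^n]$, so the values of $K(n)$ for $y_n=1$ and for $y_n=0$ can be computed to any precision. Their average with weights $p_n$ and $1-p_n$ is $K(n-1)$. Approximate both to within $2^{-n-1}$ and choose the bit with the smaller approximation, taking $0$ in a tie. This gives $K(n)\leq K(n-1)+2^{-n}$, and hence $K(n)\leq2$ for all $n$.

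Let $D$ be the sum in the statement and let $\lambda=2^{-u}$. Since $\log(1+x)\geq x-x^2$ for $|x|\leq1/2$, the bound on $K$ at the last round of $I$ gives
$$\lambda|D|-\lambda^2m\leq\log\big(4j(j+1)u(u+1)\big).$$
As $\rho(m)<2$, we can choose $u\geq1$ with $\rho(m)/8<\lambda\leq\rho(m)/4$. Then $2^u<8\sqrt m$, so the right side is
$$O\big(\log(j+1)+\log\log(m+16)\big)=O\big(\log(j+1)\,m\rho(m)^2\big).$$
Dividing by $\lambda$ proves the lemma.
\end{proof}

\begin{cor}\label{more}
In the standard setting, every limit $p$ of a computable sequence of rationals $p_n\in[0,1]$ is the probability of a settled $\delta_0$-pattern. Some settled $\delta_0$-patterns are not irreducible.
\end{cor}
\begin{proof}
Use the rule of Lemma~\ref{balance} with $J_n=\{j:s_n\in X_j\}$ as a strategy, and take $S$ from Lemma~\ref{realize}. Given $\ve>0$, only finitely many $n$, say $c$ of them, have $|p_n-p|>\ve$. Thus
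$$|r(S\cap X_j,m)-p|\leq\ve+c/m+C\log(j+1)\rho(m).$$
By \eqref{length}, a cofinite subset of $S$ is a $\delta_0$-pattern. The limit $p$ can be noncomputable. The probability of an irreducible pattern is always computable, since its computable frequencies approach it with error $O(\rho(m))$.
\end{proof}

We next show that the rate in Corollary~\ref{rate} cannot be improved, even by removing the iterated logarithm.

\begin{thm}\label{ratelower}
For every algorithm $M$, whatever its runtime, there are an irreducible pattern $S$ with some probability $p$ and an observer $V$ of $S$ such that
$$\limsup_{\substack{N\to\infty\\N\in S}}\frac{|M(N)-p|}{\rho(Q_V(N))}>0.$$
\end{thm}
\begin{proof}
Let $n_0=0$ and $n_k=16^k\lceil\log_2(k+1)\rceil$ for $k\geq1$. Since $\log\log(n_k+16)$ is of order $\log(k+1)$, the number $\rho(n_k)$ lies between two positive constant multiples of $4^{-k}$.

Define a strategy as follows, starting with $q_1=1/2$. In the rounds $n_{k-1}<n\leq n_k$, use the rule of Lemma~\ref{balance} with $p_n=q_k$ and $J_n=\{j:s_n\in X_j\}$. At the end of round $n_k$, set
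$$q_{k+1}=\begin{cases}q_k+4^{-k}&\text{if }M(s_{n_k})\leq q_k,\\ q_k-4^{-k}&\text{otherwise.}\end{cases}$$
All $q_k$ lie in $[1/6,5/6]$. Take $S$ from Lemma~\ref{realize}, and let $p=\lim q_k$. The $k$th step moves away from $M(s_{n_k})$, and the later steps have total length $4^{-k}/3$. Hence
\begin{equation}\label{away}
|M(s_{n_k})-p|\geq\tfrac23\,4^{-k}\qquad\text{and}\qquad|q_k-p|\leq\tfrac43\,4^{-k}.
\end{equation}

Since $\rho$ is decreasing, the second inequality gives $|p_n-p|=O(\rho(n))$. The sum of $|p_n-p|$ over any $m$ distinct rounds is therefore $O(\sum_{n\leq m}\rho(n))=O(m\rho(m))$. Together with Lemma~\ref{balance} and \eqref{length}, this gives
$$|r(S\cap X_j,m)-p|=O(|W_j|\rho(m))$$
uniformly in $j$ and $m$. Replace $S$ by a cofinite subset in $\X_T$. This is an irreducible pattern with probability $p$. The observer from Lemma~\ref{realize} has $Q_V(s_{n_k})\geq n_k-O(1)$, so $\rho(Q_V(s_{n_k}))=O(4^{-k})$. The first inequality in \eqref{away} completes the proof.
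\end{proof}

Theorem~\ref{main} handles each tolerance separately, and one might hope to handle all of them at once. In view of Proposition~\ref{moduli}, we ask which sets of moduli admit a common algorithm. The answer resembles the description of extrapolable classes of functions by complexity bounds, due to B\=arzdi\c{n}\v{s} and Freivalds \cite{barzdins} and to Blum and Blum \cite{blum}. Here the bounded quantity is a number of samples, and the truth values may be arbitrarily hard to compute.

Call a setting \emph{closed} if its selectors include all easy sets and are closed under Boolean operations. For example, the Boolean combinations of finite sets and members of $\X_T$ give a closed setting, still with cost $T$.

\begin{thm}\label{char}
Fix a closed setting with cost $\tau$, and a nonempty set $\G$ of strictly increasing time-constructible functions. The following are equivalent.
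\begin{enumerate}
\item[(1)] One algorithm converges to the correct probability on every settled $\delta_g$-pattern, for every $g\in\G$.
\item[(2)] There is a computable $G:\N\to\N$ such that each $g\in\G$ satisfies $g(k)\leq G(k)$ for all large $k$.
\item[(3)] For each computable nondecreasing unbounded $h$, some algorithm as in (1) has runtime $O(h(N)\tau(N))$.
\end{enumerate}
\end{thm}
\begin{proof}
Under (2), each $g\in\G$ is at most a constant multiple of $G$, so every $\delta_g$-pattern is a $\delta_G$-pattern. Theorem~\ref{main} then gives (3), and (3) implies (1).

Now let $M$ satisfy (1). Let $d\in\N$ code a machine and a constant $a$. Say that $d$ \emph{expires} at $(k,n)$ if the machine halts on input $k$ within $an$ steps, with output at most $n$. This relation is decidable. For each $g\in\G$, time-constructibility gives a code $d$ that expires at $(k,n)$ exactly when $n\geq g(k)$.

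For every $d$, including those that code partial machines, define a strategy. It divides the rounds into consecutive nonempty stages $k=1,2,\ldots$. In round $n$ of stage $k$, it uses the rule of Lemma~\ref{balance} with
$$p_n=1/2\qquad\text{and}\qquad J_n=\{j\leq k:s_n\in X_j\},$$
where the finite set $J_n$ is presented canonically. The stage ends with this round if $|M(s_n)-1/2|>1/4$, or if $d$ expires at $(k,n)$. At this point the strategy knows the stage $k'$ of the next round. Before finishing round $n$, it writes down a table giving the rule's next answer for each of the $2^{k'}$ possible sets $J_{n+1}$. Apply Lemma~\ref{realize} to obtain a set $S$.

We claim that every stage ends. Suppose that stage $k$ does not. Then, for some bit $b$, the set
$$Y=\{s_n : n\geq2,\ n\text{ is in stage }k,\ y_n=b\}$$
is infinite. For $J\subseteq[k]$, let $Y_J$ consist of those $s_n$, with $n\geq2$ in stage $k$, for which the table written in round $n-1$ has entry $b$ at $J$. By Lemma~\ref{realize}(ii), $Y_J$ is easy. Since the setting is closed,
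$$Y=\bigcup_{J\subseteq[k]}\Big(Y_J\cap\bigcap_{j\in J}X_j\cap\bigcap_{j\in[k]\setminus J}(\N\setminus X_j)\Big)$$
is a selector. It is settled and all its sentences have truth value $b$, so it is a pattern with probability $b$ for every tolerance. Thus $M\to b$ along $Y$, which ends the stage. This contradiction proves the claim.

Let $\ell_d(k)$ be the last round of stage $k$. By the claim and the uniformity of Lemma~\ref{realize}, this is a total computable function of $d$ and $k$. Put
$$G(k)=\max_{d\leq k}\ell_d(k).$$

Fix $g\in\G$ and its code $d$. Since $g$ is strictly increasing, induction gives $\ell_d(k)\leq g(k)$. So fewer than $g(j)$ rounds precede stage $j$. Before that stage $j\notin J_n$, and from that stage on $j\in J_n$ exactly when $s_n\in X_j$. Lemma~\ref{balance} and the monotonicity of $m\rho(m)$ give
$$|r(S\cap X_j,m)-\tfrac12|\leq\frac{g(j)}m+C\log(j+1)\rho(m).$$
Every $x\geq0$ satisfies $x\leq\ve+x^3/\ve^2$. Moreover $\rho(m)^3=O(1/m)$, $\log^3(j+1)=O(j)$ and $j\leq g(j)$. The right side is therefore at most $\ve+O_\ve(g(j)/m)$, and $S$ is a settled $\delta_g$-pattern with probability $1/2$.

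It follows that $M(s_n)\to1/2$, so all but finitely many stages end because $d$ expires. Hence $g(k)\leq\ell_d(k)\leq G(k)$ for all large $k$, which is (2).
\end{proof}

\begin{cor}
In a closed setting, for every algorithm $M$ there are an infinite settled selector $S$ and a number $p$ such that $M$ does not converge to $p$ along $S$, although $r(Y,m)\to p$ for every infinite selector $Y\subseteq S$.
\end{cor}
\begin{proof}
Let $\G$ contain all strictly increasing time-constructible functions. Every computable function is exceeded everywhere by one of them, so (2) fails. Thus $M$ fails on some settled $\delta_g$-pattern, and such a pattern has the stated limiting frequencies.
\end{proof}

\section{Final Remarks}

We return to the standard setting with tolerance $\delta_0$, and to the questions that close \cite{benford}.

\begin{Defn}[\cite{benford}]
Let $D_\psi$ be the set of numbers that spell $\psi,\neg\neg\psi,\neg\neg\neg\neg\psi,\ldots$. An algorithm \emph{converges to $p$ on $\psi$} if it converges to $p$ along $D_\psi$. A map $P$ from sentences to $[0,1]$ is \emph{coherent} if it is $1$ on theorems, is $0$ on refutable sentences, and always satisfies $P(\phi)=P(\phi\wedge\psi)+P(\phi\wedge\neg\psi)$.
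\end{Defn}

The questions are whether an algorithm that passes the generalized Benford test can converge on every sentence, and whether the limits can be coherent.

\begin{cor}\label{coh}
The algorithm $A$ converges to $\Theta(\psi)$ on every $\psi$, and these limits are coherent. There is also an algorithm $\bar A$ with runtime $O(h(N)T(N))$ that converges correctly on every settled $\delta_0$-pattern, and converges on every $\psi$ to a coherent $P(\psi)$, with $0<P(\psi)<1$ whenever $\psi$ is independent of ZFC.
\end{cor}
\begin{proof}
The set $D_\psi$ is easy, and all its sentences have the same truth value in $\Theta$. A cofinite subset is therefore a pattern with probability $\Theta(\psi)$ in $\Theta$, and Theorem~\ref{main} applies. The truth values of a world are coherent.

For the second claim, put $\phi_k$ at the front of the list of hypotheses, and let $A_k$ and $\Theta_k$ be the resulting algorithm and world. Then $\phi_k\in\Theta_k$ unless ZFC refutes $\phi_k$. As in the first two lines of Algorithm~\ref{alg}, compute in $O(\log(2N))$ steps an integer $\kappa=\kappa(N)\to\infty$ with $\kappa^2\leq h(N)$. Run $A_1,\ldots,A_\kappa$ with $\kappa$ in place of $h'$, and output
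$$\bar A(N)=\sum_{k\leq\kappa}2^{-k}A_k(N).$$
This takes $O(\kappa^2T(N))$ steps. The convergence proof used only that $h'\to\infty$, so it applies to each $A_k$. By dominated convergence, $\bar A$ has the correct limit on settled patterns, and its limit on $\psi$ is $P(\psi)=\sum_k2^{-k}\Theta_k(\psi)$. A mixture of worlds is coherent. If $\psi$ is independent, then some $\Theta_k$ contains $\psi$ and another contains $\neg\psi$.
\end{proof}

We do not claim Theorem~\ref{main}(b) for $\bar A$. If ZFC proves no false $\Sigma_1$ sentence, the next proposition shows that this loss cannot be avoided.

\begin{prop}
Suppose that $M(N)=1$ for all large $N$ in each easy set of theorems. Then $M$ converges to $1$ on some false $\Sigma_1$ sentence.
\end{prop}
\begin{proof}
Use $\sigma$ from Lemma~\ref{realize}. By the recursion theorem there is a program $\pi$ with the following behavior, where $\psi_t=\phi_{\sigma(\pi,t)}$. On input $t$, it searches $D_{\psi_t}$ for an $N$ with $M(N)\neq1$, and outputs $1$ if it finds one. If every search succeeded, then $\bigcup_tD_{\psi_t}$ would be an easy set of theorems on which $M\neq1$ infinitely often. So some search fails. For that $t$, the sentence $\psi_t$ is false and $M=1$ on $D_{\psi_t}$.
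\end{proof}

The method also allows the probability to vary from sentence to sentence, as it does in \cite{delays,induction}. Take as selectors and estimators all sets and all dyadic $[0,1]$-valued functions computable in time $O(T)$, listed by clocked machines. This setting has cost $O(T\log T)$. Write $\bar f(Y,m)$ for the mean of $f$ over the first $m$ elements of $Y$.

\begin{prop}
In this setting, $A$ and $\Theta$ in Theorem~\ref{main} can be chosen to have the following further property. Let $S$ be an infinite selector and $f$ an estimator. Suppose that for each $\ve>0$ there is a $c$ with
$$|r_\Theta(S\cap X_j,m)-\bar f(S\cap X_j,m)|\leq\ve+c\,\delta(j,m)\qquad\text{for all }j,m.$$
Then $A(N)-f(N)\to0$ along $S$.
\end{prop}
\begin{proof}
For all $i,e,c$ and dyadic $\eta>0$, add the lower bound
$$r_\Theta(X_i\cap X_j,m)\geq\bar E_e(X_i\cap X_j,m)-\eta-c\,\delta(j,m)\qquad\text{for all }j,m$$
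as a hypothesis. The algorithm treats it like $\Lo(i,e,c)$, but uses the value $\max(E_e(N)-2\eta,0)$. Add the symmetric upper bounds, with values $\min(E_e(N)+2\eta,1)$. The original bounds imply these inequalities with $\eta=0$.

Consider a true lower bound and a true upper bound, with parameters $(i,e,c,\eta)$ and $(i',e',c',\eta')$, where $\eta+\eta'>0$. The set $Y$ of $N\in X_i\cap X_{i'}$ at which the lower value exceeds the upper value is a selector $X_j$. If it were infinite, then for every $m$ we would have
$$2(\eta+\eta')<\bar E_e(Y,m)-\bar E_{e'}(Y,m)\leq\eta+\eta'+(c+c')\delta(j,m),$$
which fails for large $m$. So Lemma~\ref{compatible} extends to the new hypotheses, and the remaining proofs are unchanged. Lemma~\ref{obey} now gives $|A(N)-f(N)|\leq2\eta$ for each dyadic $\eta>0$ and all large $N\in S$.
\end{proof}

Two gaps remain, and both may depend on fine details of $U$.

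\begin{question}
Can the generalized Benford test be passed in time $O(T(N))$?
\end{question}

\begin{question}
Does Theorem~\ref{char} hold for $\X_T$ itself, without closing it under Boolean operations?
\end{question}

\end{document}
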